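\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tp}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\dlyap}{\texttt{DLYAP}}
\newcommand{\Kin}{K_{\mathrm{init}}}

\title{A Short Proof of Cubic Convergence for\\ Midpoint Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gravell, Shames, and Summers that midpoint policy iteration for linear quadratic control converges locally at a cubic rate. After completing a square, the error of one iteration solves a Lyapunov equation driven by the difference of two quadratic terms, and these terms agree up to a cubic remainder. The proof uses neither derivatives of the Riccati operator nor a convergence theorem for Newton-type methods. It also supplies a step missing from the original argument, namely the passage from the cubic inequality for value matrices to the cubic inequality for gains. The optimal closed-loop matrix may be singular.
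\end{abstract}

\section{Introduction}

Policy iteration is a basic tool of both optimal control and reinforcement learning, and the linear quadratic regulator (LQR) is a setting in which its speed can be determined exactly. There it coincides with Newton's method for the Riccati equation and converges quadratically \citep{kleinman1968,hewer1971}. By substituting the midpoint method of \citet{traub1964} for Newton's method, \citet{gravell2021} obtained \emph{midpoint policy iteration}. Their main result, Proposition~1, states that from any initial gain near the optimal gain $K^*$ the iterates converge and satisfy
\begin{align}
    \|K_{k+1}-K^*\| = \cO\big(\|K_k-K^*\|^3\big). \label{eq:goal}
\end{align}

The only earlier proof known to us is theirs. It differentiates the Riccati operator, shows by several Lyapunov arguments that the two Newton equations are solvable, and bounds derivatives up to third order. The cubic rate for the value matrices $P_k$ is then imported from the general root-finding theorem of \citet{homeier2004}. Finally, the rate is transferred to the gains through $\|K_k-K^*\|=\cO(\|P_k-P^*\|)$. That bound gives $\|K_{k+1}-K^*\|=\cO(\|P_k-P^*\|^3)$, but \eqref{eq:goal} also needs a \emph{lower} bound on $\|K_k-K^*\|$, which a theorem about the sequence $P_k$ does not provide.

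For standard policy iteration there is a more direct route, based on completion of squares. It goes back to \citet{hewer1971} and is used, for example, by \citet{bu2019} and \citet{rodriguez2026}. We follow this route, together with the classical observation behind the midpoint method: up to second order, the midpoint lies halfway between the iterate and the solution. For the lower bound we borrow an idea from the theory of ``constant directions'' of the Riccati difference equation \citep{gevers1973}. The closest result is that of \citet[Theorem~5.1]{ferrante2013}, who show that value iteration becomes exact on the generalized kernel of the closed-loop matrix after finitely many steps. We prove the analogue for the midpoint iteration.

This note makes three contributions:
\begin{enumerate}[noitemsep]
    \item We derive the cubic rate for value matrices in a few lines of matrix algebra (Step~1 of the proof of Proposition~\ref{prop:main}). This replaces the earlier argument, including the theorem it cites.
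    \item We prove the gain inequality \eqref{eq:goal} under the original assumptions (Steps~2 and~3). After at most $n$ iterations, where $n$ is the state dimension, its constant is independent of the initial gain.
    \item We show by example that this independence can fail at the start of the iteration, although it always holds for the value matrices.
\end{enumerate}
Apart from elementary matrix analysis, the only result we use without proof is the existence of the stabilizing solution of the Riccati equation.

\section{Preliminaries}

\begin{center}
\begin{tabular}{p{2.6cm} p{11.5cm}}
Symbol & Meaning \\ \hline
$\bbS^n$ & Real symmetric $n\times n$ matrices \\
$\|M\|$ & Spectral norm of $M$, unless stated otherwise \\
$\cO(r)$ & A quantity of norm at most $cr$, where $c$ depends only on $(A,B,Q)$ \\
$X=Y$ on $V$ & $Xv=Yv$ for every vector $v$ in the subspace $V$ \\
$\dlyap(M,S)$ & For Schur stable $M$, the unique solution $\sum_{t\ge0}(M^\tp)^tSM^t$ of $X=M^\tp XM+S$
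\end{tabular}
\end{center}

An LQR problem has dynamics $x_{t+1}=Ax_t+Bu_t+w_t$, with $x_t\in\RR^n$ and $u_t\in\RR^m$, and a stage cost that is the quadratic form in $(x_t,u_t)$ with matrix
\begin{align*}
    Q=\begin{bmatrix}Q_{xx}&Q_{xu}\\Q_{ux}&Q_{uu}\end{bmatrix}\in\bbS^{n+m}.
\end{align*}
As in \citet{gravell2021}, $(A,B)$ is stabilizable and $Q\succ0$; their detectability condition then holds automatically. For a gain $J\in\RR^{m\times n}$ and $P\in\bbS^n$, put
\begin{align*}
    F_J&=A+BJ, & Q_J&=\begin{bmatrix}I\\J\end{bmatrix}^\tp Q\begin{bmatrix}I\\J\end{bmatrix}, & \cT_J(P)&=Q_J+F_J^\tp PF_J,
\end{align*}
and
\begin{align*}
    \cG(P)&=Q_{uu}+B^\tp PB, & \cK(P)&=-\cG(P)^{-1}(Q_{ux}+B^\tp PA),
\end{align*}
the last being defined when $\cG(P)$ is invertible. We call $J$ stabilizing if $F_J$ is Schur stable.

Under these assumptions the Riccati equation has a stabilizing solution $P^*\succeq0$ \citep{lancaster1995}. That is, the optimal gain $K^*=\cK(P^*)$ is stabilizing and $P^*=\cT_{K^*}(P^*)$. We abbreviate
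\begin{align*}
    F=F_{K^*},\qquad G=\cG(P^*)\succ0 .
\end{align*}
The spectral radius of $F_J$ and the linear map $X\mapsto X-F_J^\tp XF_J$ are continuous in $J$, and the map is invertible at $J=K^*$. Hence, for all $J$ in some neighborhood of $K^*$,
\begin{align}
    J\text{ is stabilizing}\qquad\text{and}\qquad\dlyap(F_J,S)=\cO(\|S\|). \label{eq:bounded}
\end{align}

\subsection{Identities}

Let $P\in\bbS^n$ with $\cG(P)$ invertible, and let $K=\cK(P)$. For every gain $J$,
\begin{align}
    \cT_J(P)&=\cT_K(P)+(J-K)^\tp\cG(P)(J-K), \label{eq:square}\\
    \cK(P)-K^*&=-\cG(P)^{-1}B^\tp(P-P^*)F. \label{eq:gain}
\end{align}
Identity \eqref{eq:square} holds because the terms of $\cT_J(P)$ involving $J$ are $J^\tp\cG(P)J-J^\tp\cG(P)K-K^\tp\cG(P)J$. For \eqref{eq:gain}, note that $\cG(P)(K^*-K)=Q_{uu}K^*+Q_{ux}+B^\tp PF$. This expression vanishes at $P=P^*$, so it equals $B^\tp(P-P^*)F$.

Next let $J$ be stabilizing, $Z\in\bbS^n$, and $X=\dlyap(F_J,Q_J-Z)$. Then $X=\cT_J(P^*)+F_J^\tp(X-P^*)F_J-Z$, and \eqref{eq:square} at $P=P^*$ gives
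\begin{align}
    X-P^*=\dlyap\big(F_J,\ (J-K^*)^\tp G(J-K^*)-Z\big). \label{eq:error}
\end{align}
These identities are standard. For $Q_{ux}=0$ and $Z=0$ they appear, for instance, in \citet[Lemmas~1, 2, and~4]{rodriguez2026}, with \eqref{eq:square} stated at $P=P^*$.

\section{Exact midpoint policy iteration}

Algorithm~\ref{algo:mpi} is Algorithm~1 of \citet{gravell2021} without its stopping test, which only truncates the sequence. There the input gain is called $K_0$ and is overwritten by $\cK(P_0)$ in the first pass through the loop. We call it $\Kin$ to keep the two apart.

\begin{algorithm}[ht]
\caption{Exact midpoint policy iteration}
\label{algo:mpi}
\begin{algorithmic}[1]
    \REQUIRE Problem data $(A,B,Q)$ and a stabilizing gain $\Kin$
    \STATE $P_0=\dlyap(F_{\Kin},Q_{\Kin})$
    \FOR{$k=0,1,2,\ldots$}
    \STATE $K_k=\cK(P_k)$ and $N_k=\dlyap(F_{K_k},Q_{K_k})$
    \STATE $M_k=\frac12(P_k+N_k)$ and $L_k=\cK(M_k)$
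    \STATE $P_{k+1}=\dlyap\big(F_{L_k},\ \cT_{K_k}(P_k)-F_{L_k}^\tp P_kF_{L_k}\big)$
    \ENDFOR
\end{algorithmic}
\end{algorithm}

By \eqref{eq:square}, the second argument of $\dlyap$ in line~5 equals $Q_{L_k}-(K_k-L_k)^\tp\cG(P_k)(K_k-L_k)$. Thus \eqref{eq:error} applies to both Lyapunov equations in the loop:
\begin{align}
    N_k-P^*&=\dlyap\big(F_{K_k},\ (K_k-K^*)^\tp G(K_k-K^*)\big), \label{eq:newton}\\
    P_{k+1}-P^*&=\dlyap\big(F_{L_k},\ (L_k-K^*)^\tp G(L_k-K^*)-(K_k-L_k)^\tp\cG(P_k)(K_k-L_k)\big). \label{eq:midpoint}
\end{align}
The cubic rate comes from \eqref{eq:midpoint}: the gain $L_k$ is nearly halfway between $K_k$ and $K^*$, so the two quadratic terms nearly cancel.

Let $\nu$ be the least nonnegative integer for which $F^\nu$ and $F^{\nu+1}$ have the same range. Then $\nu\le n$, and $\nu=0$ when $F$ is invertible.

\begin{proposition}\label{prop:main}
Let $(A,B)$ be stabilizable and $Q\succ0$, and fix any matrix norms. There are $\eps,C>0$ such that, whenever $\|\Kin-K^*\|<\eps$, Algorithm~\ref{algo:mpi} is well defined, all its gains are stabilizing, $P_k\to P^*$, $K_k\to K^*$, and
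\begin{align}
    \|P_{k+1}-P^*\|&\le C\|P_k-P^*\|^3 &&\text{for all }k\ge0, \label{eq:cubicP}\\
    \|K_{k+1}-K^*\|&\le C\|K_k-K^*\|^3 &&\text{for all }k\ge\nu. \label{eq:cubicK}
\end{align}
If the constant may depend on $\Kin$, then \eqref{eq:cubicK} holds for all $k\ge0$.
\end{proposition}

\begin{proof}
By equivalence of norms it suffices to treat the spectral norm.

\medskip\noindent\emph{Step 1: Cubic convergence of the values.}
Put
\begin{align*}
    \beta_k=\|B^\tp(P_k-P^*)\|,\qquad D=-G^{-1}B^\tp(P_k-P^*)F=\cO(\beta_k),
\end{align*}
and suppose that $\beta_k$ is below a small threshold depending only on $(A,B,Q)$. Then $\cG(P_k)=G+\cO(\beta_k)$ is invertible, and \eqref{eq:gain} gives $K_k-K^*=D+\cO(\beta_k^2)$. By \eqref{eq:bounded} and \eqref{eq:newton}, $K_k$ is stabilizing and $N_k-P^*=\cO(\beta_k^2)$. Therefore
\begin{align*}
    B^\tp(M_k-P^*)=\tfrac12B^\tp(P_k-P^*)+\cO(\beta_k^2).
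\end{align*}
In particular $\cG(M_k)=G+\cO(\beta_k)$ is invertible, and \eqref{eq:gain} at $M_k$ gives
\begin{align*}
    L_k-K^*=\tfrac12D+\cO(\beta_k^2),\qquad\text{and hence}\qquad K_k-L_k=\tfrac12D+\cO(\beta_k^2).
\end{align*}
Both quadratic terms in \eqref{eq:midpoint} are thus $\frac14D^\tp GD+\cO(\beta_k^3)$. By \eqref{eq:bounded}, $L_k$ is stabilizing and
\begin{align}
    P_{k+1}-P^*=\cO(\beta_k^3). \label{eq:key}
\end{align}
Since $\beta_k\le\|B\|\,\|P_k-P^*\|$, there is a ball about $P^*$ on which an iteration is well defined and at least halves the distance to $P^*$. By \eqref{eq:bounded} and \eqref{eq:error}, $P_0-P^*=\cO(\|\Kin-K^*\|^2)$, so $P_0$ lies in this ball when $\eps$ is small. The estimates above then hold for every $k$. This proves everything except the assertions about \eqref{eq:cubicK}.

\medskip\noindent\emph{Step 2: $P_k=P^*$ on $\ker F^k$.}
We first show that, for any subspace $V$ with $FV\subseteq V$,
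\begin{align}
    K_k=K^*\text{ on }V\quad\Longrightarrow\quad P_{k+1}=P^*\text{ on }V. \label{eq:exact}
\end{align}
If $J=K^*$ on $V$, then $F_J$ maps $V$ into itself, so the series for $\dlyap(F_J,S)$ vanishes on $V$ whenever $S$ does. Now let $K_k=K^*$ on $V$. This observation and \eqref{eq:newton} give $N_k=P^*$ on $V$, so $B^\tp(N_k-P^*)F$ vanishes on $V$. So does $B^\tp(P_k-P^*)F$, by \eqref{eq:gain}. Averaging the two and using \eqref{eq:gain} at $M_k$ gives $L_k=K^*$ on $V$. The same observation applied to \eqref{eq:midpoint} proves \eqref{eq:exact}.

The claim follows by induction from $\ker F^0=\{0\}$. If $P_k=P^*$ on $\ker F^k$, then $K_k=K^*$ on $\ker F^{k+1}$ by \eqref{eq:gain}, and \eqref{eq:exact} applies with $V=\ker F^{k+1}$.

\medskip\noindent\emph{Step 3: Cubic convergence of the gains.}
By the definition of $\nu$ there is a matrix $Y$ with $F^\nu(I-FY)=0$. For $k\ge\nu$, Step~2 gives $(P_k-P^*)(I-FY)=0$, so by \eqref{eq:gain}
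\begin{align*}
    B^\tp(P_k-P^*)=B^\tp(P_k-P^*)FY=-\cG(P_k)(K_k-K^*)Y .
\end{align*}
Thus $\beta_k=\cO(\|K_k-K^*\|)$. Since $K_{k+1}-K^*=\cO(\beta_k^3)$ by \eqref{eq:gain} and \eqref{eq:key}, we obtain \eqref{eq:cubicK}. Finally, $K_k=K^*$ forces $K_{k+1}=K^*$, by \eqref{eq:exact} with $V=\RR^n$. For a given $\Kin$, the finitely many indices $k<\nu$ are therefore covered by enlarging the constant.
\end{proof}

If $K_0$ in \eqref{eq:goal} is read as the input gain, the case $k=0$ also holds, because Step~1 gives $K_1-K^*=\cO(\|\Kin-K^*\|^6)$.

\section{Representative example}

The following example is not needed for the proof. It shows that the condition $k\ge\nu$ cannot be dropped from the uniform bound \eqref{eq:cubicK}, so the cubic inequality does not simply carry over from values to gains. Take
\begin{align*}
    A=\begin{bmatrix}0&0\\0&\frac12\end{bmatrix},\qquad
    B=\begin{bmatrix}1\\1\end{bmatrix},\qquad
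    Q=\begin{bmatrix}1&0&0\\0&\frac34&-\frac12\\0&-\frac12&1\end{bmatrix}\succ0 .
\end{align*}
Since $Q+\begin{bmatrix}A&B\end{bmatrix}^\tp\begin{bmatrix}A&B\end{bmatrix}=\operatorname{diag}(1,1,3)$, we have $P^*=I$, $K^*=0$, $F=A$, $G=3$, and $\nu=1$.

Let $\Kin=\begin{bmatrix}s&\tau\end{bmatrix}$, where $s\ne0$ is fixed and arbitrarily small, and let $\tau\to0$ through nonzero values. Write $E=P_0-I$, $g=\cG(P_0)=3+B^\tp EB$, and $h=E_{12}+E_{22}$. Entry by entry, the Lyapunov equation \eqref{eq:error} for $E$ reads
\begin{align*}
    E_{11}=s^2g,\qquad E_{12}=s\tau g+\tfrac12sh,\qquad \tfrac34E_{22}=\tau^2g+\tau h .
\end{align*}
Hence $g\to3/(1-s^2)>3$, and \eqref{eq:gain} gives
\begin{align*}
    K_0=\begin{bmatrix}0&\delta\end{bmatrix},\qquad \delta=-\frac{h}{2g}=-\frac{\tau(3s+4\tau)}{6-3s-8\tau}.
\end{align*}
So $\delta$ tends to zero and is nonzero for small $\tau$. By \eqref{eq:newton} and \eqref{eq:gain}, $N_0-I=\cO(\delta^2)$ and $L_0=\frac{g}{g+3}K_0+\cO(\delta^2)$. The fraction $\frac{g}{g+3}$ stays away from $\frac12$, and \eqref{eq:midpoint} and \eqref{eq:gain} yield
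\begin{align*}
    P_1-I&=\frac{4g(g-3)}{(g+3)^2}\begin{bmatrix}0&0\\0&\delta^2\end{bmatrix}+\cO(|\delta|^3), &
    K_1&=-\frac{2g(g-3)}{3(g+3)^2}\begin{bmatrix}0&\delta^2\end{bmatrix}+\cO(|\delta|^3).
\end{align*}
Therefore $\|K_1-K^*\|/\|K_0-K^*\|^3$ is unbounded as $\Kin$ ranges over any neighborhood of $K^*$.

\section{Conclusions and future work}

The cubic rate of midpoint policy iteration follows from one cancellation in the error equation \eqref{eq:midpoint}. The same equation shows that the value error vanishes on the generalized kernel of $F$ after at most $n$ iterations, and this carries the rate over to the gains. \citet{gravell2021} deduce their infinite-data result for the model-free algorithm from the exact result and the consistency of least-squares temporal difference learning; we leave that deduction unchanged.

Our result, like the original, is local. The convergence from every stabilizing initial gain that \citet{gravell2021} observed and conjectured is not proved here. Equation \eqref{eq:midpoint} is exact whenever the iteration is defined, so it may be a useful starting point for that question.

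\begin{thebibliography}{10}

\bibitem[Bu et~al.(2019)]{bu2019}
J.~Bu, A.~Mesbahi, M.~Fazel, and M.~Mesbahi.
LQR through the lens of first order methods: Discrete-time case.
arXiv:1907.08921, 2019.

\bibitem[Ferrante and Ntogramatzidis(2013)]{ferrante2013}
A.~Ferrante and L.~Ntogramatzidis.
A reduction technique for generalised Riccati difference equations.
arXiv:1305.5311, 2013.

\bibitem[Gevers and Kailath(1973)]{gevers1973}
M.~Gevers and T.~Kailath.
Constant, predictable and degenerate directions of the discrete-time Riccati equation.
\emph{Automatica}, 9:699--711, 1973.

\bibitem[Gravell et~al.(2021)]{gravell2021}
B.~Gravell, I.~Shames, and T.~Summers.
Approximate midpoint policy iteration for linear quadratic control.
In \emph{Learning for Dynamics and Control}, PMLR 144:1080--1092, 2021.
Numbering and proofs refer to arXiv:2011.14212.

\bibitem[Hewer(1971)]{hewer1971}
G.~Hewer.
An iterative technique for the computation of the steady state gains for the discrete optimal regulator.
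\emph{IEEE Transactions on Automatic Control}, 16(4):382--384, 1971.

\bibitem[Homeier(2004)]{homeier2004}
H.~H.~H. Homeier.
A modified Newton method with cubic convergence: The multivariate case.
\emph{Journal of Computational and Applied Mathematics}, 169(1):161--169, 2004.

\bibitem[Kleinman(1968)]{kleinman1968}
D.~Kleinman.
On an iterative technique for Riccati equation computations.
\emph{IEEE Transactions on Automatic Control}, 13(1):114--115, 1968.

\bibitem[Lancaster and Rodman(1995)]{lancaster1995}
P.~Lancaster and L.~Rodman.
\emph{Algebraic Riccati Equations}.
Oxford University Press, 1995.

\bibitem[Rodr\'iguez et~al.(2026)]{rodriguez2026}
C.~Rodr\'iguez, V.~Sosa, and J.~Becerril.
Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule.
arXiv:2612.16097, 2026.

\bibitem[Traub(1964)]{traub1964}
J.~F. Traub.
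\emph{Iterative Methods for the Solution of Equations}.
Prentice-Hall, 1964.

\end{thebibliography}
\end{document}
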